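# Testing and reaching strict local minimisers of generically tilted differences of convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study generic linear perturbations of $f=g-h$ on $\mathbb R^m$, where $g$ and $h$ are strongly convex and $h$ is finite. No smoothness or definability is assumed. If $g$ has bounded domain, then for each $\varepsilon\in(0,1]$ and all perturbations outside a set of small measure, every point either lies within $\sqrt\varepsilon$ of a strict local minimiser or is improved by a fixed proportion of the $\varepsilon$-subgradients of $h$. With high probability, the DC algorithm run with random $\varepsilon$-subgradients then has all but $O(\log(2/\varepsilon))$ of its iterates within $O(\sqrt\varepsilon)$ of strict local minimisers. The constants depend on the dimension. If $\varepsilon$ decreases to zero subexponentially, then for almost every perturbation, almost every bounded run converges to a strict local minimiser. A planar example shows that the Kurdyka–Łojasiewicz inequality can nevertheless fail for most perturbations in a disc.

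**Keywords** Diff-convex · Local optimality · DC algorithm · Genericity

**Mathematics Subject Classification** 90C26 · 90C46 · 49J52

## 1 Introduction

Consider $f:=g-h$ on $\mathbb R^m$, where $g$ is proper, closed and convex, and $h$ is finite and convex. Hiriart-Urruty [10] characterised the global minimisers $\hat y$ of $f$ by the inclusions

$$\partial_\varepsilon h(\hat y)\subset\partial_\varepsilon g(\hat y),\qquad \varepsilon\ge0. \tag{1}$$

Dür [6] showed that small values of $\varepsilon$ suffice for local optimality. Valkonen [18] proved that, when $g$ or $h$ is strictly convex, $\hat y$ is a strict local minimiser exactly when $\partial_\varepsilon h(\hat y)\subset\operatorname{int}\partial_\varepsilon g(\hat y)$ for all small $\varepsilon>0$.

These criteria require a continuum of exact inclusions at an exactly known point, and local algorithms settle for less. The DC algorithm [15] finds critical points, where $\partial g$ and $\partial h$ meet. Randomised variants find directionally stationary points when $h$ is a finite maximum of smooth functions [8,13]. Convergence to local minimisers is known for subgradient methods on generic linear perturbations of definable functions that are weakly convex or Clarke regular [3,5]. A general DC function has none of these properties.

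We show that a generic linear perturbation, or *tilt*,

$$f_v:=g-h-\langle v,\cdot\rangle,$$

turns (1) into a finite test. Suppose that $g$ and $h$ are strongly convex, which can be arranged by adding a quadratic to both, and that $\operatorname{dom}g$ is bounded. For each $\varepsilon$ and most tilts, every point farther than $\sqrt\varepsilon$ from the strict local minimisers is improved by a proportion $p$ of its $\varepsilon$-subgradients (Theorem 1). The number $p$ does not depend on $\varepsilon$ or on the point.

This suggests replacing the subgradient of $h$ in the DC algorithm by a random $\varepsilon$-subgradient. Under the same assumptions, and with high probability over the tilt and the run, only $O(\log(2/\varepsilon))$ iterates are then farther than $O(\sqrt\varepsilon)$ from the strict local minimisers (Theorem 2). If $\varepsilon$ decreases to zero subexponentially, then for almost every tilt, almost every bounded run converges to a strict local minimiser (Theorem 3). These statements concern $f_v$ and can fail for $f$ itself. The constants in Theorem 2 necessarily grow at least exponentially with $m$.

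Convergence of the whole sequence of iterates is usually derived from the Kurdyka–Łojasiewicz inequality [1,11]. That route is closed here, because the inequality can fail at the global minimiser for a set of tilts of positive measure (Theorem 4).

Section 2 fixes the notation. The test is proved in Sect. 3 and applied to the algorithm in Sect. 4. Section 5 contains the counterexample, and Sect. 6 discusses related work and limitations.

## 2 Definitions

We write $B(x,r)$ for the closed Euclidean ball, $|A|$ for Lebesgue measure, and $\sigma(x;A):=\sup_{z\in A}\langle x,z\rangle$. Constants $c_m$ depend only on $m$ and may change from line to line. By John's theorem, every convex body $K$ satisfies $b+E\subset K\subset b+mE$ for some point $b$ and some ellipsoid $E$ centred at the origin.

The following assumption is in force throughout.

**Assumption 1** The functions $g:\mathbb R^m\to\mathbb R\cup\{\infty\}$ and $h:\mathbb R^m\to\mathbb R$ are proper, closed and *strongly convex*, by which we mean that $g-\frac12\|\cdot\|^2$ and $h-\frac12\|\cdot\|^2$ are convex.

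For a proper closed convex function $\varphi$, put

$$a_\varphi(y,z):=\varphi(y)+\varphi^*(z)-\langle y,z\rangle\ge0,\qquad \partial_\varepsilon\varphi(y):=\{z\mid a_\varphi(y,z)\le\varepsilon\}.$$

If $\varphi$ is strongly convex, then $\varphi^*$ is finite with 1-Lipschitz gradient, and

$$a_\varphi(y,z)\ge\tfrac12\|y-\nabla\varphi^*(z)\|^2. \tag{2}$$

If $\varphi$ is also finite, then $\partial_\varepsilon\varphi(y)$ is a convex body for $\varepsilon>0$. For $z_0\in\partial\varphi(y)$ and $\lambda\ge1$,

$$B(z_0,\sqrt{2\varepsilon})\subset\partial_\varepsilon\varphi(y),\qquad \partial_{\lambda\varepsilon}\varphi(y)-z_0\subset\lambda\big(\partial_\varepsilon\varphi(y)-z_0\big). \tag{3}$$

The definitions give the identity behind Toland's duality [17]:

$$f_v(y)=h^*(z)-g^*(z+v)+a_g(y,z+v)-a_h(y,z). \tag{4}$$

In particular, for $y\in\operatorname{dom}g$, the minimiser $y^+:=\nabla g^*(z+v)$ of $g-\langle z+v,\cdot\rangle$ satisfies

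$$f_v(y)-f_v(y^+)\ge a_g(y,z+v)-a_h(y,z). \tag{5}$$

We call $y$ *$\varepsilon$-critical* for $f_v$ if $\partial_\varepsilon h(y)+v$ meets $\partial_{2\varepsilon}g(y)$, and *critical* if this holds with $\varepsilon=0$. Local minimisers are understood to lie in $\operatorname{dom}g$. They satisfy $\partial h(y)+v\subset\partial g(y)$ and are therefore critical. The set of strict local minimisers of $f_v$ is denoted $M_v$.

The quantitative results also need bounds on the data.

**Assumption 2** We have $\operatorname{dom}g\subset B(0,R)$, the function $h$ is $L$-Lipschitz on $B(0,R+1)$, and tilts satisfy $\|v\|\le1$.

Under this assumption, $\|z+v\|\le L+2$ whenever $y\in B(0,R)$ and $z\in\partial_1h(y)$. We will use a finite substitute for $g$. Let $g_0:=g-\frac12\|\cdot\|^2$, and put

$$\tilde g(y):=\tfrac12\|y\|^2+\inf_x\{g_0(x)+(L+R+2)\|y-x\|\},\qquad \tilde f_v:=\tilde g-h-\langle v,\cdot\rangle.$$

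Then $\tilde g\le g$ is finite and strongly convex. If $\|w\|\le L+2$ and $y=\nabla g^*(w)$, then $w-y$ is a subgradient of $g_0$ at $y$ of norm at most $L+R+2$. Hence $\tilde g(y)=g(y)$ and $w\in\partial\tilde g(y)$. By strong convexity, $w$ is a subgradient of $\tilde g$ at no other point. Thus, for $\|w\|\le L+2$,

$$\tilde g^*(w)=g^*(w),\qquad\text{and}\qquad w\in\partial\tilde g(y)\implies\tilde g(y)=g(y). \tag{6}$$

## 3 A finite test for strict local optimality

The main result is the following alternative.

**Theorem 1** *Let Assumption 2 hold. There are a number $V=c_m(1+R+L)^m$ and, for each $\gamma\in(0,1)$, a number $p=p(m,\gamma)\in(0,1)$ with the following property. For every $\varepsilon\in(0,1]$ there is a Borel set $Z_\varepsilon$ with $|Z_\varepsilon|\le\gamma V$ such that, for $v\in B(0,1)\setminus Z_\varepsilon$, every $y\in\operatorname{dom}g$ satisfies at least one of the following.*

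*(i) A strict local minimiser of $f_v$ lies within distance $\sqrt\varepsilon$ of $y$.*

*(ii) The points $z\in\partial_\varepsilon h(y)$ with*

$$a_g(y,z+v)\ge a_h(y,z)+p\varepsilon \tag{7}$$

*form a set of measure at least $p\,|\partial_\varepsilon h(y)|$.*

By (5), each $z$ satisfying (7) gives a point $y^+$ with $f_v(y^+)\le f_v(y)-p\varepsilon$.

Four lemmas precede the proof. The first two divide the domain into cells on which the $\varepsilon$-subdifferentials hardly change. Lemma 3 shows that, on average over $v$, only a bounded number of cells contain $\varepsilon$-critical points. Lemma 4 will be applied to a value function attached to each cell.

**Lemma 1** *Let $u$ be finite and strongly convex, $X\subset\mathbb R^m$ compact, and $\varepsilon>0$. Then $X$ has a finite partition into cells $Q$, with ellipsoids $D_Q$ centred at the origin, such that*

*(a) $\partial_{4\varepsilon}u(y)-\partial_{4\varepsilon}u(y)\subset D_Q$ for $y\in Q$;*

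*(b) $\sigma(y-y';D_Q)\le\varepsilon/8$ for $y,y'\in Q$;*

*(c) $\sum_Q|D_Q|\le c_m\big|\bigcup_{y\in X}\partial_{4\varepsilon}u(y)\big|$.*

*Proof* Put $t:=4\varepsilon$ and $K(y):=\partial_tu(y)$. Choose $b(y)+E(y)\subset K(y)\subset b(y)+mE(y)$, and call $b(y)+\frac12E(y)$ the core of $y$.

Suppose the cores of $x$ and $y$ share a point $w$. The affine function $\lambda:=a_u(x,\cdot)-a_u(y,\cdot)$ has gradient $y-x$. It satisfies $\lambda(w)\le t$, and $\lambda\ge-t$ on $w+\frac12E(y)\subset K(y)$. Hence $\sigma(y-x;E(y))\le4t$, and by symmetry $\sigma(y-x;E(x))\le4t$. For $z\in K(y)$ we have $z-w\in(m+\frac12)E(y)$, so

$$a_u(x,z)=a_u(y,z)+\lambda(w)+\langle y-x,z-w\rangle\le(4m+4)t\le8mt.$$

By (3), it follows that $K(y)-K(y)\subset16m^2E(x)$.

Choose a maximal family of points $x_i\in X$ with disjoint cores. It is finite, since the cores lie in a bounded set and their volumes are bounded below by (3). Assign each $y\in X$ to an index $i$ for which the cores of $y$ and $x_i$ meet, and put $D_i:=16m^2E(x_i)$.

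The points assigned to $i$ lie in a ball of radius $64m^2t$ for the norm $\sigma(\cdot;D_i)$. Split them into at most $c_m$ cells of diameter at most $\varepsilon/8$ in this norm, and give each cell the ellipsoid $D_i$. This proves (a) and (b). Disjointness of the cores gives (c). □

**Lemma 2** *Let $\varphi$ be finite and strongly convex, and suppose $\partial_t\varphi(x)-\partial_t\varphi(x)\subset D$. If $\sigma(y-x;D)\le\tau$, $s\ge0$ and $s+\tau<t$, then $\partial_s\varphi(y)\subset\partial_{s+\tau}\varphi(x)$.*

*Proof* Let $z_0\in\partial\varphi(x)$, and suppose $a_\varphi(x,z)>s+\tau$. Choose $z'\in[z_0,z]$ with $s+\tau<a_\varphi(x,z')\le t$. Then $z'-z_0\in D$, so

$$a_\varphi(y,z')-a_\varphi(y,z_0)=a_\varphi(x,z')-\langle y-x,z'-z_0\rangle>s.$$

Convexity along the segment gives $a_\varphi(y,z)\ge a_\varphi(y,z')>s$. □

**Lemma 3** *Let Assumption 2 hold. For each $\varepsilon\in(0,1]$ there is an integer-valued Borel function $N_\varepsilon\ge0$ with*

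$$\int N_\varepsilon(v)\,dv\le V:=c_m(1+R+L)^m$$

*and the following property. For $v\in B(0,1)$, the $\varepsilon$-critical points of $f_v$ are covered by $N_\varepsilon(v)$ sets of diameter at most $\sqrt\varepsilon$, and their values by $N_\varepsilon(v)$ intervals of length $3\varepsilon$.*

*In particular, for almost every $v\in B(0,1)$, the function $f_v$ has finitely many critical points and all its local minimisers are strict.*

*Proof* Apply Lemma 1 to $u:=\tilde g+h$ and $X:=B(0,R)$. The sets $\partial_{4\varepsilon}u(y)$, $y\in X$, lie in $B(0,2L+2R+7)$. Thus $2^m\sum_Q|D_Q|\le V$ for a suitable $c_m$. By (3), $D_Q\supset B(0,\sqrt\varepsilon)$, so each cell has diameter at most $\sqrt\varepsilon$.

Translates of $\partial_{4\varepsilon}\tilde g(y)$ and $\partial_{4\varepsilon}h(y)$ lie in $\partial_{4\varepsilon}u(y)$. Lemma 2 therefore applies to both functions at every point of $Q$, with $t=4\varepsilon$ and $D=D_Q$.

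Choose $x_Q\in Q$, $w_Q\in\partial\tilde g(x_Q)$ and $z_Q\in\partial h(x_Q)$, and put $v_Q:=w_Q-z_Q$. We claim that, for $y\in Q$,

$$z\in\partial_\varepsilon h(y),\quad z+v\in\partial_{2\varepsilon}\tilde g(y)\implies v\in v_Q+2D_Q, \tag{8}$$

$$v\in v_Q+2D_Q\implies|\tilde f_v(y)-\tilde f_v(x_Q)|\le3\varepsilon/8. \tag{9}$$

For (8), Lemma 2 shows that both $z-z_Q$ and $z+v-w_Q$ belong to $D_Q$. For (9), take $w\in\partial\tilde g(y)$. Again $w-w_Q\in D_Q$, so

$$0\le\tilde g(y)-\tilde g(x_Q)-\langle w_Q,y-x_Q\rangle\le\langle w-w_Q,y-x_Q\rangle\le\varepsilon/8.$$

The same bounds hold for $h$, and $|\langle v-v_Q,y-x_Q\rangle|\le\varepsilon/4$. This proves (9).

Let $N_\varepsilon(v)$ count the cells with $v\in v_Q+2D_Q$. Its integral is at most $V$. If $y$ is $\varepsilon$-critical, with witness $z\in\partial_\varepsilon h(y)$, then (6) gives

$$a_{\tilde g}(y,z+v)+g(y)-\tilde g(y)=a_g(y,z+v)\le2\varepsilon.$$

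Hence its cell is counted, by (8), and $0\le f_v(y)-\tilde f_v(y)\le2\varepsilon$. Together with (9), this gives both coverings.

By Fatou's lemma, $\liminf_jN_{2^{-j}}(v)<\infty$ almost everywhere, and this number bounds the number of critical points. Finally, a non-strict local minimiser is a limit of other local minimisers, all of which are critical. □

**Lemma 4** *For $\gamma\in(0,1)$ there is $A=A(m,\gamma)\ge1$ with the following property. Let $\Psi\ge-1$ be finite and convex on $\mathbb R^m$, and let $0<r\le1/A$. Outside a Borel set of measure at most $\gamma|B(0,1)|$, every $v\in B(0,2)$ with $\Psi(v)\le2$ admits a vector $b$ with $\|b\|\le A$ and*

$$\Psi(v+w)\le\Psi(v)+\langle b,w\rangle+Ar^2\qquad\text{for }\|w\|\le r.$$

*Proof* Let $K:=\{v\in B(0,2)\mid\Psi(v)\le2\}$ and $K':=\{v\mid B(v,2\rho)\subset K\}$. Both sets are convex. The surface area of $K$ is at most that of $B(0,2)$, so $|K\setminus K'|\le c_m\rho$. Choose $\rho=\rho(m,\gamma)$ so that this is at most $\frac\gamma2|B(0,1)|$. On $K'+B(0,\rho)$, the subgradients of $\Psi$ have norm at most $3/\rho$.

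Take $A\ge3\sqrt m/\rho$, so that $s:=\sqrt m\,r\le\rho$. With $e_i$ the coordinate vectors, put

$$\Delta(v):=\sum_{i=1}^m\big(\Psi(v+se_i)+\Psi(v-se_i)-2\Psi(v)\big).$$

On a chord of $K'$ parallel to $e_i$, the integral of the $i$th term is at most $s^2$ times the increase of the derivative along the chord extended by $s$ at each end. This is at most $6s^2/\rho$, so $\int_{K'}\Delta\le c_mr^2/\rho$. After enlarging $A$, Markov's inequality gives $\Delta(v)\le Ar^2$ outside a subset of $K'$ of measure at most $\frac\gamma2|B(0,1)|$.

For such a point $v$, choose $b\in\partial\Psi(v)$. The non-negative convex function $w\mapsto\Psi(v+w)-\Psi(v)-\langle b,w\rangle$ is at most $\Delta(v)$ at the points $\pm se_i$. Their convex hull contains $B(0,r)$. □

*Proof (Theorem 1)* Take $A$ from Lemma 4, and put

$$r:=\frac1{128A},\qquad\alpha:=r^2,\qquad p:=\frac12\Big(\frac{3\alpha^2}{8m}\Big)^m.$$

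We use the cells from the proof of Lemma 3. Fix a cell $Q$, and write $x:=x_Q$ and $D:=D_Q$.

*Two value functions.* Let $W:=\partial_{\varepsilon/2}h(x)$. For $y\in Q$, Lemma 2 and (3) give

$$\partial_{3\varepsilon/8}h(y)\subset W\subset\partial_\varepsilon h(y),\qquad |W|\ge(3/8)^m|\partial_\varepsilon h(y)|. \tag{10}$$

Choose $b_0+E\subset W\subset b_0+mE$, and put $W':=(1-\alpha)W+\alpha b_0$. Define

$$F(z,v):=\frac{a_{\tilde g}(x,z+v)-a_h(x,z)}\varepsilon,\qquad \Phi(v):=\max_{z\in W}F(z,v),\qquad\Psi(v):=\max_{z\in W'}F(z,v).$$

The functions $\Phi$ and $\Psi$ are finite and convex on $\mathbb R^m$, and $-\frac12\le\Psi\le\Phi$.

For $z\in W$, the point $z':=(1-\alpha)z+\alpha b_0\in W'$ satisfies $z-z'\in\alpha D$ and $a_h(x,z')\le a_h(x,z)+\alpha\varepsilon$. Therefore

$$\Phi(v)\le\max_{w\in\alpha D}\Psi(v+w)+\alpha. \tag{11}$$

For $y\in\mathbb R^m$, let $\ell_y(v):=(\tilde f_v(x)-\tilde f_v(y))/\varepsilon$. This is affine in $v$, with gradient $(y-x)/\varepsilon$. Identity (4) for $\tilde g$ gives

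$$F(z,v)=\ell_y(v)+\frac{a_{\tilde g}(y,z+v)-a_h(y,z)}\varepsilon. \tag{12}$$

In particular, $\ell_y\le\Phi$ whenever $\partial h(y)\subset W$.

*The exceptional set.* Apply Lemma 4 to $\Psi$, in affine coordinates in which $v_Q+D$ is the unit ball. This gives an exceptional set of measure at most $\gamma|D|$. Let $Z_\varepsilon$ be the union of these sets over all cells, together with the null set from Lemma 3. Then $|Z_\varepsilon|\le\gamma V$.

Now let $v\in B(0,1)\setminus Z_\varepsilon$ and $y\in Q\cap\operatorname{dom}g$. By (6), inequality (7) for $\tilde g$ implies (7) for $g$. If $v\notin v_Q+2D$, then (8) shows that every $z\in\partial_\varepsilon h(y)$ satisfies (7). We may thus assume $v\in v_Q+2D$. Two cases remain.

*Case 1: $\Psi(v)\ge\ell_y(v)+\alpha$.* Let $z_1\in W'$ attain $\Psi(v)$. Since $z_1+\alpha E\subset W$, convexity gives

$$a_h(x,z)\le a_h(x,z_1)+\alpha\varepsilon/2\qquad\text{for }z\in z_1+\alpha^2E.$$

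On at least half of this ellipsoid, convexity also gives $a_{\tilde g}(x,z+v)\ge a_{\tilde g}(x,z_1+v)$. For these points, $F(z,v)\ge\ell_y(v)+\alpha/2$. Since $p\le\alpha/2$, they satisfy (7), by (12). Their measure is at least $\frac12(\alpha^2/m)^m|W|$, so (10) yields (ii).

*Case 2: $\Psi(v)<\ell_y(v)+\alpha$.* By (9), $\Psi(v)\le2$. Since $\alpha\le r/2$, Lemma 4 and (11) provide a vector $b$ with

$$\Phi(v+w)\le\Psi(v)+\langle b,w\rangle+(2A+1)r^2\qquad\text{for }w\in\tfrac r2D.$$

Consequently, every affine $\ell\le\Phi$ with $\ell(v)\ge\Psi(v)-\alpha$ satisfies

$$\sigma(\nabla\ell-b;D)\le(4A+4)r\le8Ar.$$

One such function is $\ell_y$. To find another, let $z^*\in W$ attain $\Phi(v)$, and put $y^*:=\nabla\tilde g^*(z^*+v)$. By (12), the affine function $\ell_{y^*}-a_h(y^*,z^*)/\varepsilon$ lies below $\Phi$ and equals it at $v$. Comparing the two gradients gives

$$\sigma(y^*-y;D)\le16Ar\varepsilon=\varepsilon/8.$$

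Thus $\|y^*-y\|\le\sqrt\varepsilon/8$ and $\sigma(y^*-x;D)\le\varepsilon/4$.

Every $y'$ near $y^*$ satisfies $\sigma(y'-x;D)\le\varepsilon/2$, and so $\partial h(y')\subset W$ by Lemma 2. Hence $\ell_{y'}(v)\le\Phi(v)\le\ell_{y^*}(v)$. This says that $y^*$ is a local minimiser of $\tilde f_v$.

It follows that $\partial h(y^*)+v\subset\partial\tilde g(y^*)$. Since $\|y^*\|<R+1$, these vectors have norm at most $L+1$, and (6) gives $\tilde g(y^*)=g(y^*)$. As $\tilde f_v\le f_v$, the point $y^*$ is also a local minimiser of $f_v$. It is strict by Lemma 3, which proves (i). □

*Remark 1* Given $y$, draw $\lceil p^{-1}\log(1/\eta)\rceil$ independent uniform points of $\partial_\varepsilon h(y)$, and accept $y$ if none satisfies (7). For $v\notin Z_\varepsilon$, a point farther than $\sqrt\varepsilon$ from $M_v$ is accepted with probability at most $\eta$. The point may depend on $v$ in any way, and the sample size does not depend on $\varepsilon$. A rejection supplies a better point. By [18, Theorem 1], a strict local minimiser is always accepted once $\varepsilon$ is small enough.

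Letting $\varepsilon$ tend to zero, we find that, generically, the inclusion (1) need only be checked up to a vanishing proportion of the volume.

**Corollary 1** *Let Assumption 2 hold. For almost every $v\in B(0,1)$, a point $\hat y\in\operatorname{dom}g$ is a strict local minimiser of $f_v$ if and only if*

$$\lim_{\varepsilon\searrow0}\frac{|(\partial_\varepsilon h(\hat y)+v)\setminus\partial_\varepsilon g(\hat y)|}{|\partial_\varepsilon h(\hat y)|}=0.$$

*Proof* At a strict local minimiser, the numerator vanishes for small $\varepsilon$ by [18, Theorem 1].

Conversely, for each $\gamma$, the tilts that belong to $Z_{2^{-j}}$ for all large $j$ form a set of measure at most $\gamma V$. Thus, for almost every $v$, the set $M_v$ is finite and there is a $\gamma$ such that $v\notin Z_{2^{-j}}$ infinitely often. If $\hat y\notin M_v$, then (ii) holds at $\hat y$ for arbitrarily small $\varepsilon$, with a fixed $p$.

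Each $z$ counted in (ii) satisfies $a_h(\hat y,z)\le s<a_g(\hat y,z+v)$ for some $s=ip\varepsilon/2$ with $1\le i\le\lceil2/p\rceil$. One of these values $s\le2\varepsilon$ therefore gives a numerator of at least $\frac13p^2|\partial_\varepsilon h(\hat y)|$. By (3), the quotient at $s$ is at least $2^{-m}p^2/3$. □

## 4 Convergence to strict local minimisers

Fix a non-increasing sequence $\varepsilon_k\in(0,1]$ and a point $y_0\in\operatorname{dom}g$. We consider the iteration

$$z_k\ \text{uniformly distributed on }\partial_{\varepsilon_k}h(y_k),\qquad y_{k+1}:=\arg\min\{g-\langle z_k+v,\cdot\rangle\}, \tag{13}$$

where the law of $z_k$ is conditional on the past. Every step is accepted, even if it increases $f_v$.

**Theorem 2** *Let Assumption 2 hold, let $\varepsilon_k=\varepsilon$ for all $k$, and let $v$ be uniformly distributed on $B(0,\beta)$, where $0<\beta\le1$. For each $\eta\in(0,1)$ there is $C=C(m,R,L,\beta,\eta)$ such that, with probability at least $1-\eta$ over $v$ and the run of (13),*

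$$\#\{k\ge0\mid\operatorname{dist}(y_k,M_v)>C\sqrt\varepsilon\}\le C\log(2/\varepsilon).$$

The next result needs only Assumption 1.

**Theorem 3** *Fix a sequence $\varepsilon_k\searrow0$ with $\varepsilon_k^{1/k}\to1$. For almost every $v\in\mathbb R^m$ and every $y_0\in\operatorname{dom}g$, the following holds with probability one: the sequence $(y_k)$ in (13) is unbounded, or it converges to a strict local minimiser of $f_v$.*

Both theorems follow from two lemmas. The first limits how far the iteration can climb, and the second counts the iterates far from $M_v$.

Put $\Delta_k:=f_v(y_k)-f_v(y_{k+1})$. By (2) and (5),

$$\tfrac12\|y_{k+1}-y_k\|^2\le a_g(y_k,z_k+v)\le\Delta_k+\varepsilon_k. \tag{14}$$

Thus $\Delta_k\ge-\varepsilon_k$, and $y_k$ is $t$-critical whenever $t\ge\max\{\Delta_k,\varepsilon_k\}$.

From now on, $t$ ranges over the dyadic numbers $1,\frac12,\frac14,\dots$. Under Assumption 2, enlarge each interval in Lemma 3, with $\varepsilon=t$, by $t$ at both ends. Denote their union by $S_t$. Then

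$$|S_t|\le5tN_t(v),\qquad f_v(y)+[-t,t]\subset S_t\quad\text{for every $t$-critical }y. \tag{15}$$

**Lemma 5** *Let Assumption 2 hold, and put $H_\varepsilon(v):=5\sum_{t<2\varepsilon}tN_t(v)$. Then $\int H_\varepsilon\le20V\varepsilon$, and every run of (13) satisfies*

$$f_v(y_l)\le f_v(y_k)+H_{\varepsilon_k}(v)\qquad\text{for }l\ge k.$$

*Proof* The integral bound follows from Lemma 3. Suppose $f_v(y_l)>f_v(y_k)$. Every number between these values is crossed by an upward step with some index $i\ge k$. Take the dyadic $t\in[\varepsilon_i,2\varepsilon_i)$. By (14), $y_i$ is $t$-critical and the step raises $f_v$ by at most $t$. The number therefore lies in $S_t$, and (15) gives the claim. □

**Lemma 6** *Let Assumption 2 hold, and let $\gamma\in(0,1)$. There are Borel sets $Y_\varepsilon$ with $|Y_\varepsilon|\le2\gamma V$, and constants $C_1,C_2$ depending only on $m,R,L,\gamma$, such that for every $v\in B(0,1)$, $y_0\in\operatorname{dom}g$ and $K\ge1$,*

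$$\sum_{\substack{1\le k\le K\\ v\notin Y_{\varepsilon_k}}}\mathbb P\big(\operatorname{dist}(y_k,M_v)>C_1\sqrt{\varepsilon_k}\big)\le U_K(v):=C_2\sum_{t\ge\varepsilon_K}(1+N_t(v)). \tag{16}$$

*Proof* Take $p$ and $Z_\varepsilon$ from Theorem 1, and put

$$\Lambda:=40/\gamma,\qquad n:=\lceil2\Lambda/p\rceil,\qquad C_1:=1+n\sqrt{2\Lambda+2},$$

$$Y_\varepsilon:=Z_{\varepsilon/2}\cup\{v\mid H_\varepsilon(v)>\Lambda\varepsilon/2\}.$$

Lemma 5 gives $|Y_\varepsilon|\le2\gamma V$. Fix $v$, and consider only the indices in the sum (16). Call $k$ *successful* if $f_v(y_l)\le f_v(y_k)-\Lambda\varepsilon_k$ for some $l\in(k,k+n]$.

*Distant iterates succeed with a fixed probability.* Write $\varepsilon:=\varepsilon_k$, and suppose that $\varepsilon_{k+n}\ge\varepsilon/2$ and $\operatorname{dist}(y_k,M_v)>C_1\sqrt\varepsilon$. Call step $i$ productive if $\Delta_i\ge p\varepsilon/2$.

Let $k\le i<k+n$. Suppose that steps $k,\dots,i-1$ were productive, with total decrease less than $\Lambda\varepsilon$. By (14), each had length at most $\sqrt{(2\Lambda+2)\varepsilon}$, so $\operatorname{dist}(y_i,M_v)>\sqrt\varepsilon$. Alternative (ii) of Theorem 1 therefore holds at $y_i$, with parameter $\varepsilon/2$. By (3) and (5), step $i$ is productive with conditional probability at least $2^{-m}p$.

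Since $n$ productive steps decrease $f_v$ by at least $\Lambda\varepsilon$, the index $k$ is successful with conditional probability at least $q:=(2^{-m}p)^n$.

*There are few successful indices.* For successful $k$, put

$$d_k:=\max\{\Delta_k,\Lambda\varepsilon_k\},\qquad I_k:=\big(f_v(y_k)-d_k/2,\ f_v(y_k)\big].$$

Within $n$ steps the value falls by at least $d_k$. By Lemma 5, it can afterwards rise by at most $\Lambda\varepsilon_k/2$. Thus $f_v(y_l)\le f_v(y_k)-d_k/2$ for all $l\ge k+n$. Consequently, no number belongs to more than $n$ of the intervals $I_k$.

If $d_k\le1$, take the dyadic $t\in[d_k,2d_k)$. Then $t\ge\varepsilon_K$, the point $y_k$ is $t$-critical, and $I_k\subset S_t$ has length greater than $t/4$. By (15), each $t$ accounts for at most $20nN_t(v)$ successful indices.

For $k\ge1$, the function $g$ has a subgradient of norm at most $L+2$ at $y_k$. Hence $f_v(y_k)-\inf f_v\le O:=2R(2L+3)$. All the $I_k$ therefore lie in one interval of length $O$, and at most $2nO$ successful indices have $d_k>1$.

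*Conclusion.* In each residue class modulo $n$, the number of indices $k\le K$ with $\varepsilon_{k+n}<\varepsilon_k/2$ is at most the number of dyadic $t\ge\varepsilon_K$. The left side of (16) is thus at most

$$n\sum_{t\ge\varepsilon_K}1+\frac nq\Big(2O+20\sum_{t\ge\varepsilon_K}N_t(v)\Big).\qquad\square$$

By Lemma 3, the right side of (16) satisfies

$$\int_{B(0,1)}U_K(v)\,dv\le C_2\big(|B(0,1)|+V\big)\log_2(2/\varepsilon_K). \tag{17}$$

*Proof (Theorem 2)* Choose $\gamma$ with $2\gamma V\le\frac\eta2|B(0,\beta)|$. Then $v\in Y_\varepsilon$ with probability at most $\eta/2$.

Let $J$ be the number of $k\ge1$ with $\operatorname{dist}(y_k,M_v)>C_1\sqrt\varepsilon$. Integrate (16) over $v$, and let $K\to\infty$. By (17), the expectation of $J\mathbf 1_{\{v\notin Y_\varepsilon\}}$ is at most $C_3\log(2/\varepsilon)$, where $C_3=C_3(m,R,L,\beta,\eta)$. Markov's inequality completes the proof. □

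*Proof (Theorem 3)* First let Assumption 2 hold.

*Convergence.* By Lemma 3, for almost every $v$ there are finitely many critical points and $\sum_ttN_t(v)<\infty$. For such $v$, we have $H_{\varepsilon_k}(v)\to0$. The values $f_v(y_k)$ are bounded below, so Lemma 5 shows that they converge.

By (14), both $\|y_{k+1}-y_k\|$ and $a_g(y_k,z_k+v)$ tend to zero. The $z_k$ are bounded, so lower semicontinuity shows that every cluster point of $(y_k)$ is critical. A bounded sequence with vanishing steps and finitely many cluster points converges. Call the limit $y_\infty$.

*Optimality.* If $y_\infty$ is outside the finite set $M_v$, then $\operatorname{dist}(y_k,M_v)>C_1\sqrt{\varepsilon_k}$ for all large $k$. Hence (16) gives, for every starting point,

$$\mathbb P(y_\infty\notin M_v)\le\liminf_{K\to\infty}\frac{U_K(v)+\#\{1\le k\le K\mid v\in Y_{\varepsilon_k}\}}K.$$

The right side does not depend on $y_0$. Since $\log(1/\varepsilon_K)=o(K)$, Fatou's lemma and (17) bound its integral over $B(0,1)$ by $2\gamma V$. Its infimum over a sequence $\gamma\to0$ therefore vanishes almost everywhere.

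*The general case.* Apply this result to the restriction of $g-\langle v_0,\cdot\rangle$ to $B(0,R)$, for every rational $v_0$ and every sufficiently large integer $R$. Let $\|v-v_0\|\le1$. The original iteration with tilt $v$ and the restricted iteration with tilt $v-v_0$ can be coupled to agree until the former leaves $B(0,R)$. Their objectives have the same strict local minimisers in $B(0,R-1)$, and every bounded run stays in one of these balls. □

Boundedness is automatic if $\operatorname{dom}g$ is bounded. By (14), it also holds if $f_v$ is level-bounded and $\sum_k\varepsilon_k<\infty$. The tilt, on the other hand, cannot be omitted.

*Example 1* Let $h(y):=y^2$, and let $g(y):=y^2+y^3/6$ on $[-1,1]$, with $g=\infty$ elsewhere. The only local minimiser of $f$ is $-1$. Take $v=0$, $y_0=1$ and $\varepsilon_k=\frac14(k+2)^{-4}$. If $y_k\ge1/(k+1)$, then

$$z_k\ge2y_k-2\sqrt{\varepsilon_k}\ge g'\big(1/(k+2)\big),$$

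so $y_{k+1}\ge1/(k+2)$. Every iterate of every run is therefore positive.

## 5 Failure of the Kurdyka–Łojasiewicz inequality

Recall from [1] that $f_v$ has the Kurdyka–Łojasiewicz property at $\hat y$ if

$$\phi'\big(f_v(y)-f_v(\hat y)\big)\operatorname{dist}(0,\partial f_v(y))\ge1 \tag{18}$$

for all $y$ near $\hat y$ at which $f_v(y)-f_v(\hat y)$ is small and positive. Here $\partial$ is the limiting subdifferential. The function $\phi$ is continuous, concave and increasing, is $C^1$ away from zero, and satisfies $\phi(0)=0$.

Even a convex function can fail to have this property [4]. For a convex function, however, Alexandrov's theorem applied to the conjugate confines the failure to a null set of tilts. This is no longer true for DC functions.

**Theorem 4** *Let $\eta\in(0,1)$, and let $\omega:(0,\infty)\to(0,\infty)$ be non-decreasing. There are finite strongly convex $g,h$ on $\mathbb R^2$ and a set $T\subset B(0,1)$ with $|T|\ge\pi-\eta$ such that the following holds for every $v\in T$. The function $f_v$ has a unique global minimiser $\hat y$, and there are points $y_j\to\hat y$, near each of which $f$ is smooth, with*

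$$f_v(y_j)>f_v(\hat y),\qquad\|\nabla f_v(y_j)\|\le\omega\big(f_v(y_j)-f_v(\hat y)\big).$$

For $\omega(s)=s$, this contradicts (18) for every admissible $\phi$, since $s\phi'(s)\le\phi(s)\to0$.

The construction repeats one local modification. It concentrates curvature near a circle and adds narrow bumps there. The bumps affect few tilts directly, but they create nearly critical points for most of the others.

**Lemma 7** *There is an absolute constant $C_0$ with the following property. Let $\tau\in(0,1)$ and $\kappa>0$. Let $q=\frac12\|\cdot\|^2+e$ be smooth on the closed unit disc, with $\|\nabla e\|\le\tau/8$ and $\|\nabla^2e\|\le1/20$. There are smooth functions $\bar q$ and $P\ge0$ such that $\bar q-q$ and $P$ have compact support in the open disc, are bounded by $1$ in absolute value, and satisfy:*

*(a) $\nabla^2\bar q\succ0$ and $\pm\nabla^2P\preceq C_0\nabla^2\bar q$;*

*(b) $|\nabla\bar q(\operatorname{supp}P)|\le\tau$;*

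*(c) whenever $\tau\le\|w\|\le3/2$, there is $\xi$ with $P(\xi)>0$ and*

$$\|\nabla(\bar q+P)(\xi)-w\|\le\kappa,\qquad\bar q(\xi)-\langle w,\xi\rangle\ge\min(\bar q-\langle w,\cdot\rangle)+\tau/8.$$

*Proof* Use polar coordinates $(\rho,\theta)$. We choose a large integer $N$ and then a small $\delta>0$.

Take a smooth $\psi$ on $[0,1]$ with $\psi''\ge1/10$ and $\psi(1)=1/2$, such that

$$\psi'(\rho)=\rho\quad\text{off }[\tfrac18,\tfrac78],\qquad\psi'(\rho)=\tfrac12+\frac{\rho-1/2}{\delta^2}\quad\text{for }|\rho-\tfrac12|\le\tfrac14\delta^2.$$

This is possible because the average slope required of $\psi'$ on each of the two remaining intervals is at least $1/3$. Put $U(\xi):=\psi(\|\xi\|)$ and $\bar q:=U+e$. Then $\nabla^2U\succeq\frac1{10}I$, so $\nabla^2\bar q\succeq\frac12\nabla^2U$.

Fix a smooth $\chi\ge0$ that is positive exactly on $(-\frac18,\frac18)$ and has $\min\chi'\le-3$. Fix also a smooth even $\vartheta\ge0$, supported in $(-1,1)$, with $\vartheta(0)=1$. With $\theta_i:=2\pi i/N$ and angular differences taken modulo $2\pi$, define

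$$P:=\delta^2\chi\Big(\frac{\rho-1/2}{\delta^2}\Big)\sum_{i=1}^N\vartheta\Big(\frac{\theta-\theta_i}\delta\Big).$$

The assertions about supports and absolute values hold for small $\delta$.

On $\operatorname{supp}P$, the Hessian of $U$ is diagonal in the polar frame, with radial entry $\delta^{-2}$ and tangential entry between $1/4$ and $2$. The radial, mixed and tangential entries of $\nabla^2P$ are $O(\delta^{-2})$, $O(\delta^{-1})$ and $O(1)$, with absolute constants. This proves (a). The support has area $O(N\delta^3)$, and $\det\nabla^2\bar q=O(\delta^{-2})$ there. Thus (b) holds when $N\delta$ is small.

For (c), consider the continuous map

$$a\mapsto\frac{\nabla e(a/2)-w}{\|\nabla e(a/2)-w\|}$$

of the unit circle into itself. It omits $w/\|w\|$, so it has a fixed point $a$. Hence $w=\nabla e(a/2)-\lambda a$ for some $\lambda\in[7\tau/8,2]$.

Let $a_i$ be the unit vector of angle $\theta_i$ nearest to $a$. At $\xi=(\frac12+\delta^2s)a_i$, with $|s|<\frac18$, we have $P(\xi)>0$ and

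$$\nabla(U+P)(\xi)=\big(\tfrac12+s+\chi'(s)\big)a_i.$$

By the intermediate value theorem, we can choose $s$ so that this vector is $-\lambda a_i$. Then

$$\nabla(\bar q+P)(\xi)-w=\lambda(a-a_i)+\nabla e(\xi)-\nabla e(a/2)=O(N^{-1}+\delta^2),$$

which gives the first bound. Since $U$ is even, for large $N$ we also have

$$\bar q(\xi)-\bar q(-\xi)-2\langle w,\xi\rangle\ge2\|\xi\|\big(\lambda\langle a,a_i\rangle-\tau/4\big)\ge\tau/8.$$

This gives the second. □

*Proof (Theorem 4)* Start with $u_0:=\frac12\|\cdot\|^2$, $P_0:=0$, and the open unit disc $O_0$. Suppose we have smooth $u_j$ and $P_j\ge0$, and an open set $O_j\subset O_0$ disjoint from $\operatorname{supp}P_j$, such that

$$\nabla^2u_j\succ0,\qquad\pm\nabla^2P_j\preceq C_0\nabla^2u_j,\qquad u_j=u_0\ \text{outside }O_0.$$

Then $\nabla u_j$ is a diffeomorphism of the plane. Put $T_j:=\nabla u_j(O_j)$ and $\tau:=2^{-j}\eta/34$.

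*The inductive step.* For $x\in O_j$, let $G:=(\nabla^2u_j(x))^{-1/2}$. If $r$ is small, the function

$$q(\xi):=r^{-2}\big(u_j(x+rG\xi)-u_j(x)-\langle\nabla u_j(x),rG\xi\rangle\big)$$

satisfies the hypotheses of Lemma 7. The ellipses $x+rG\,B(0,1)$ have bounded eccentricity. By Vitali's theorem, we can choose finitely many disjoint ones inside $O_j$ whose images under $\nabla u_j$ cover $T_j$ up to measure $\tau$.

Let $\zeta_j$ be the least value of $\tau r^2/16$ among the chosen ellipses. We take them so small that their diameters are at most $2^{-j}$ and

$$r^2\le2^{-j}\min\{1,\zeta_0,\dots,\zeta_{j-1}\}. \tag{19}$$

On each ellipse, apply Lemma 7 with $r\|G^{-1}\|\kappa\le\omega(\zeta_j)$. Define $u_{j+1}$ by replacing $q$ with $\bar q$, and $P_{j+1}$ by adding $r^2P(\xi)$ to $P_j$. Let $O_{j+1}$ consist of the interior points of the ellipses with $\xi\notin\operatorname{supp}P$ and $\|\nabla\bar q(\xi)\|>\tau$. The inductive hypotheses are preserved.

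The diffeomorphisms $\nabla u_j$ and $\nabla u_{j+1}$ agree outside the interiors of the ellipses, so they map each ellipse onto the same set. In the normalised coordinates, this set has area greater than $1$ and lies in $B(0,9/8)$. The part discarded from it has area at most $\tau+\pi\tau^2\le5\tau$. Hence $T_{j+1}\subset T_j$ and

$$|T_j\setminus T_{j+1}|\le\tau+5\pi\tau\le17\tau.$$

It follows that $T:=\bigcap_jT_j$ has measure at least $\pi-\eta$.

*The limit.* By (19), the sequences $u_j$ and $P_j$ converge uniformly, say to $u$ and $P_\infty\ge0$, and $\|u-u_{j+1}\|_\infty\le\zeta_j$. The functions $u$ and $C_0u+P_\infty$ are convex. Put

$$g:=(1+C_0)u+P_\infty+\tfrac12\|\cdot\|^2,\qquad h:=C_0u+\tfrac12\|\cdot\|^2,$$

so that $f=u+P_\infty$. Remove from $T$ the null set on which $u^*$ is not differentiable.

Let $v\in T$. The minimisers of $u_j-\langle v,\cdot\rangle$ and $u_{j+1}-\langle v,\cdot\rangle$ lie in the same ellipse $E_j$ of stage $j$. These ellipses are nested and shrink to a point $\hat y$. This point minimises $u-\langle v,\cdot\rangle$, uniquely because $u^*$ is differentiable at $v$. It belongs to every $O_j$, so $P_\infty(\hat y)=0$. Thus $\hat y$ is the unique global minimiser of $f_v$.

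Since $v\in T_{j+1}$, the vector $w$ corresponding to $v$ in the coordinates of $E_j$ satisfies $\tau<\|w\|\le9/8$. Let $y_j\in E_j$ be the point given by Lemma 7(c). As $P_{j+1}(y_j)>0$, the later stages leave a neighbourhood of $y_j$ unchanged. Therefore $f$ is smooth there, $\|\nabla f_v(y_j)\|\le\omega(\zeta_j)$, and

$$f_v(y_j)\ge\min(u_{j+1}-\langle v,\cdot\rangle)+2\zeta_j\ge f_v(\hat y)+\zeta_j.$$

Since $\omega$ is non-decreasing, the claim follows. □

## 6 Discussion of related results

Lemma 1 is a version, for $\varepsilon$-subdifferentials, of the cap coverings of Ewald, Larman and Rogers [7] and of Bárány and Larman [2]. Pavlica and Zajíček [14], and Fu, Pokorný and Rataj [9], connected the theorem of [7] with the size of the set of tangent hyperplanes of a DC function. The generic finiteness of critical points in Lemma 3 is essentially a consequence of that work.

Using a random linear objective to isolate minimisers is a familiar idea [12], and Theorem 2 is a smoothed analysis in the sense of [16]. The closest predecessor of (13) is the random choice of an $\varepsilon$-active piece of a finite maximum in [13].

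The new ingredient is the uniform proportion $p$ in Theorem 1. An exact optimality condition says that descent exists at a non-minimiser, but does not bound the time needed to find it. Sampling from $\partial_\varepsilon h(y)$ gives such a bound at every scale, without identifying an active manifold or a direction of negative curvature.

The bound depends unavoidably on the dimension. Take

$$h(y)=\tfrac12\|y\|^2+\|y\|_1/\sqrt m,\qquad g(y)=\tfrac12\|y\|^2+\tfrac34\|y\|\quad\text{on }B(0,1),$$

with $g=\infty$ elsewhere. For $\|v\|\le1/10$, the function $f_v$ is positively homogeneous on the ball and takes negative values, so it has no strict local minimiser in the interior. As $\varepsilon\to0$, the set $\partial_\varepsilon h(0)$ tends to the cube $[-m^{-1/2},m^{-1/2}]^m$. By Hoeffding's inequality, all but an exponentially small proportion of this cube satisfies $\|z\|\le0.65$, and hence $z+v\in\partial g(0)$. For small $\varepsilon$, a run started at the origin thus typically stays there for exponentially many steps.

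Finally, Theorem 2 counts iterations and not the cost of sampling. Membership in $\partial_\varepsilon h(y)$ is decided by a convex minimisation. The proofs remain valid, with different constants, whenever $z_k$ lies in $\partial_{\varepsilon_k}h(y_k)$ and its conditional law dominates a fixed positive multiple of the uniform law. We have not determined whether Theorem 3 extends to geometrically decreasing $\varepsilon_k$.
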